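# ON THE RIGIDITY OF A CLASS OF MATRIX SUPPORT FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The generalized matrix-fractional function is, up to scaling, the support functional of the graph of $Y\mapsto YY^T$ over an affine manifold $\{Y\mid AY=B\}$. We ask what can take the place of $YY^T$. For $f$ continuous and nondecreasing with $f(0)=0$, the closed convex hull of the graph of $Y\mapsto f(YY^T)$ is shown to be semidefinite representable for all sizes and all $(A,B)$ if and only if $f(t)=ct/(1+at)$ with $a,c\ge0$. For the powers $(YY^T)^{p/2}$ with rational $p>0$, we also settle the unconstrained case. The hull is representable for all sizes exactly when $p\le1$ or $p=2$, and for all square and wide sizes exactly when $p\notin(1,2)$. For every excluded rational exponent, evaluating the support functional is NP-hard when the size is part of the input.

## 1 Introduction

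Minimizing a quadratic function over an affine set is a matter of linear algebra, also when the variable is a matrix. Consider the family of problems

$$\min_{Y\in\mathbb R^{n\times m}}\ \tfrac12\operatorname{tr}\big(Vf(YY^T)\big)-\operatorname{tr}(X^TY)\quad\text{s.t.}\quad AY=B,\tag{1}$$

which is quadratic for $f(t)=t$. Here $(X,V)\in\mathbb E:=\mathbb R^{n\times m}\times\mathbb S^n$, and we always assume $\operatorname{rge}B\subset\operatorname{rge}A$. The function $f:[0,\infty)\to[0,\infty)$ acts on eigenvalues. We call it *admissible* if it is continuous and nondecreasing with $f(0)=0$. The optimal value of (1) is $-\sigma_{\mathcal D_f(A,B)}(X,V)$, where $\sigma$ denotes the support functional and

$$\mathcal D_f(A,B):=\left\{\left(Y,-\tfrac12f(YY^T)\right)\ \middle|\ AY=B\right\}.$$

For the geometry it is convenient to drop the factor $-\frac12$, so we put

$$\mathcal G_f(A,B):=\{(Y,f(YY^T))\mid AY=B\},\qquad \Omega_f(A,B):=\overline{\operatorname{conv}}\,\mathcal G_f(A,B).$$

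For $f(t)=t^{p/2}$ we use the subscript $p$. Then $f(YY^T)=|Y|^p$, where $|Y|:=(YY^T)^{1/2}$.

Burke and Hoheisel [5] introduced the case $p=2$ and computed its support functional in closed form. Burke, Gao and Hoheisel [4, Th. 2] then showed, in our normalization, that

$$\Omega_2(A,B)=\{(Y,W)\mid AY=B,\ AW=BY^T,\ W\succeq YY^T\}.\tag{2}$$

Gissler and Hoheisel [8] asked for which other maps the closed convex hull of the graph is the graph plus a cone. We allow an arbitrary semidefinite description, with any number of auxiliary variables, and ask: *for which $f$ do the sets $\Omega_f(A,B)$ have one?*

Theorem 4.3 gives the answer for admissible $f$. Such descriptions exist for all sizes and all $(A,B)$ precisely when

$$f(t)=\frac{ct}{1+at}\qquad\text{for some }a,c\ge0.\tag{3}$$

For $a>0$ the support functional again has a closed form (Proposition 4.1). Among unbounded admissible functions, only the multiples of the one in [5] remain.

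Without the constraint, further functions qualify, and the shape of $Y$ matters. For rational $p>0$, Theorem 5.1 gives the following classification.

| Class | Sizes and constraints | Exponents for which all hulls are semidefinite representable |
|---|---|---|
| I | all $n,m$, all $(A,B)$ | $p=2$ |
| II | all $n,m$, $(A,B)=(0,0)$ | $p\le1$ or $p=2$ |
| III | $m\ge n$, $(A,B)=(0,0)$ | $p\le 1$ or $p\ge2$ |

For every other rational exponent, evaluating the support functional on the class is NP-hard. The last row contrasts with a theorem of Helton, Nie and Semko [10]: on positive semidefinite matrices, $Y\mapsto Y^p$ has a semidefinite representable epigraph for all rational $p\in[1,2]$.

The first convex semialgebraic sets with no semidefinite representation are due to Scheiderer [14]. We use the theorem of Bodirsky, Kummer and Thom [2] that the $5\times5$ copositive cone is such a set. Our reductions pass through a weighted orthogonal Procrustes problem. Procrustes problems were recently proved NP-hard by Shu [15], so that fact is not new. We give a different reduction because we need to transfer non-representability as well as hardness.

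Section 2 collects background material, and Section 3 studies the Procrustes problem. Section 4 contains the rigidity theorem. Section 5 treats the powers $|Y|^p$.

Notation: We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. The Frobenius, operator and Schatten norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_p$. The symmetric, positive semidefinite and orthogonal $k\times k$ matrices form the sets $\mathbb S^k$, $\mathbb S^k_+$ and $\mathbb O^k$. Projectors are orthogonal, and $P^\perp:=I-P$. The letter $\mathcal E$ denotes a Euclidean space.

## 2 Preliminaries

### 2.1 Tools from convex geometry

A set is *semidefinite representable*, or briefly *representable*, if it is an affine image of a set $\{u\mid L(u)\succeq0\}$, where $L$ is an affine map from a finite-dimensional affine space to $\mathbb S^d$. We call $d$ the *size* of the representation.

A matrix $H\in\mathbb S^5$ is *copositive* if $y^THy\ge0$ for all $y\in[0,1]^5$. The cone of these matrices is not representable [2, Cor. 3.18]. We need a version of this obstruction that survives limits. Its proof combines the factorization argument of Gouveia, Parrilo and Thomas [9] with a rescaling in the spirit of Briët, Dadush and Pokutta [3]. Compare the lower semicontinuity of positive semidefinite rank in [6].

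**Lemma 2.1.** *Let $\mathcal S\subset\mathcal E$, and let $x_j:[0,1]^5\to\mathcal S$ $(j\in\mathbb N)$ be maps. Suppose that for every copositive $H\in\mathbb S^5$ there are affine functions $\ell_{H,j}$, nonnegative on $\mathcal S$, with*

$$\ell_{H,j}(x_j(y))\to y^THy\qquad\forall y\in[0,1]^5.$$

*Then $\overline{\operatorname{conv}}\,\mathcal S$ is not representable.*

*Proof.* Suppose it is the image of $\{u\mid L(u)\succeq0\}$. Restricting $u$ to the affine hull of this set and removing the common kernel of the $L(u)$, we may assume that $L(u)\succ0$ for some $u$. Append a diagonal entry $1$ to $L$, and let $d$ be the resulting size. For $x\in\mathcal S$ choose a feasible preimage $u$ and put $M(x):=L(u)$. By semidefinite duality, every affine $\ell$ that is nonnegative on $\mathcal S$ satisfies

$$\ell(x)=\langle M(x),Z(\ell)\rangle\quad\forall x\in\mathcal S$$

for some $Z(\ell)\in\mathbb S^d_+$.

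Fix finitely many points $y$ and finitely many copositive $H$. For large $j$, the matrices $M_y:=M(x_j(y))$ and $Z_H:=Z(\ell_{H,j})$ satisfy $\langle M_y,Z_H\rangle\le1+5\|H\|$. Compress all of them to the span of the ranges of the $M_y$, and let $\hat M$ maximize the determinant over the convex hull of the $M_y$. Replace $M_y$ by $\hat M^{-1/2}M_y\hat M^{-1/2}$ and $Z_H$ by $\hat M^{1/2}Z_H\hat M^{1/2}$. The inner products are unchanged, and now $\hat M=I$. Hence

$$\operatorname{tr}M_y\le d,\qquad\operatorname{tr}Z_H\le1+5\|H\|.\tag{4}$$

The first bound is the optimality condition for $\hat M$. The second holds because $I$ is a convex combination of the $M_y$. Pad with zeros and let $j\to\infty$ along a subsequence. We obtain matrices in $\mathbb S^d_+$ that satisfy (4) and $\langle M_y,Z_H\rangle=y^THy$ for the chosen $y$ and $H$.

The bounds (4) do not depend on the finite sets. By Tychonoff's theorem, such matrices therefore exist for all $y$ and all copositive $H$ simultaneously. So $H\in\mathbb S^5$ is copositive if and only if some $Z\succeq0$ satisfies $\langle M_y,Z\rangle=y^THy$ for all $y\in[0,1]^5$. These equations define a linear subspace of pairs $(H,Z)$. Thus the copositive cone is representable, a contradiction. □

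### 2.2 Tools from matrix analysis

Our general reference is [1]. For $0<r\le1$ the map $W\mapsto W^r$ is operator concave on $\mathbb S^n_+$. For $W,W'\succeq0$ we have

$$\|W^{1/2}-W'^{1/2}\|_{\rm op}\le\|W-W'\|_{\rm op}^{1/2}.\tag{5}$$

If $Z$ is square with $\|Z\|_{\rm op}\le1$ and $Q$ is an orthogonal polar factor of $Z$, then

$$\|Z-Q\|\le\operatorname{tr}(I-ZZ^T),\tag{6}$$

because $1-s\le1-s^2$ on $[0,1]$.

Let $p\ge2$ and $p':=p/(p-1)$. The function $\Phi(Y)=\frac1p\|Y\|_p^p-\langle X,Y\rangle$ has minimum value $-\frac1{p'}\|X\|_{p'}^{p'}$. It is attained at $\bar Y=X(X^TX)^{p'/2-1}$, with the power taken on $\operatorname{rge}X^T$. The Clarkson–McCarthy inequality [11] states that

$$\left\|\tfrac12(Y+\bar Y)\right\|_p^p+\left\|\tfrac12(Y-\bar Y)\right\|_p^p\le\tfrac12\left(\|Y\|_p^p+\|\bar Y\|_p^p\right).$$

Together with $\Phi(\frac12(Y+\bar Y))\ge\Phi(\bar Y)$, it gives

$$\Phi(Y)\ge\Phi(\bar Y)+\tfrac2p\left\|\tfrac12(Y-\bar Y)\right\|_p^p.\tag{7}$$

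## 3 Optimization of a quadratic function over the orthogonal group

Fix integers $N,j_0\ge1$ and put $k:=4N$. With $j$ running from $j_0+1$ to $j_0+2N$, define the rational $k\times k$ matrices

$$C:=\operatorname{diag}\Big(\frac{j^2-1}{j^2+1}I_2\Big),\qquad S:=\operatorname{diag}\Big(\frac{2j}{j^2+1}I_2\Big),\qquad D:=S^2=I-C^2.$$

Note that $C\succeq\frac35I$, and that $C\to I$ as $j_0\to\infty$. We study the function

$$h(U):=\|DU-UD\|^2\qquad(U\in\mathbb R^{k\times k}).$$

From now on, $K\ge1$ denotes a quantity that may change from line to line and is bounded by a polynomial in $N$. The polynomial depends only on $j_0$ and, in Section 5, on $p$. Where $K$ enters a construction, we take it to be such a polynomial with integer coefficients. The symbol $O(Kt)$ stands for a term of norm at most $Kt$.

Write $D=\operatorname{diag}(\lambda_1I_2,\dots,\lambda_{2N}I_2)$ and $w_{ij}:=(\lambda_i-\lambda_j)^2$. The $\lambda_i$ are distinct rationals in $(0,1)$ with denominators at most $K$, so $1/K\le w_{ij}\le1$ for $i\ne j$. In terms of the $2\times2$ blocks of $U$,

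$$h(U)=\sum_{i\ne j}w_{ij}\|U_{ij}\|^2 .$$

Our first result shows that affine perturbations of $h$ reproduce every quadratic form on a box.

**Proposition 3.1.** *Let $0<\eta\le1/K$ with $K$ large enough, and put $\kappa:=\frac12\eta^{-22}$. There is a map $U(\cdot):[0,1]^N\to\mathbb O^k$ with the following property. For every $H\in\mathbb S^N$ with $\|H\|\le1$ there is an affine, $\kappa$-Lipschitz function $\alpha_H$ on $\mathbb R^{k\times k}$ such that*

a) *$\kappa h(U)+\alpha_H(U)\ge\min_{y\in[0,1]^N}y^THy$ for all $U\in\mathbb O^k$;*

b) *$\kappa h(U(y))+\alpha_H(U(y))=y^THy+O(K\eta)$ for all $y\in[0,1]^N$.*

*For rational $H$ and $\eta$, the function $\alpha_H$ is rational and computable in polynomial time.*

*Proof.* Put $\varepsilon:=\eta^8$ and $E:=e_1e_1^T\in\mathbb S^2$. For $a,b\in\{1,\dots,N\}$ write $a':=a+N$ and define

$$\begin{aligned}
q(U)&:=\tfrac12h(U)+\sum_{i<j}w_{ij}\big(\varepsilon^2-2\varepsilon\langle E,U_{ij}\rangle\big),\\
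\tau(U)&:=\sum_{a=1}^N\big(1+\varepsilon^{-1}\operatorname{tr}U_{a'a}\big),\\
\Lambda(U)_{ab}&:=\tfrac14\big(1+\langle E,U_{aa}\rangle+\langle E,U_{bb}\rangle-\varepsilon^{-1}\langle E,U_{b'a}\rangle\big).
\end{aligned}$$

Observe that

$$q(U)=\sum_{i<j}w_{ij}\left(\|U_{ij}-\varepsilon E\|^2+\tfrac12\|U_{ji}\|^2-\tfrac12\|U_{ij}\|^2\right).\tag{8}$$

The role of $q$ is to fix the blocks above the diagonal. Orthogonality then turns the blocks below the diagonal into products, which $\Lambda$ reads off.

Let $U\in\mathbb O^k$, put $\rho^2:=\sum_{i\ne j}\|U_{ij}\|^2$, and let $Q_i\in\mathbb O^2$ be a polar factor of $U_{ii}$. By (6), $\|U_{ii}-Q_i\|\le\rho^2$. For $i\neq j$, the $(j,i)$ block of $UU^T=I$ reads

$$U_{ji}U_{ii}^T+U_{jj}U_{ij}^T=-\sum_{l\ne i,j}U_{jl}U_{il}^T .$$

The right-hand side has norm at most $\rho^2$, and all blocks are contractions. Therefore

$$\|U_{ji}+Q_jU_{ij}^TQ_i\|\le3\rho^2,\qquad\big|\,\|U_{ji}\|^2-\|U_{ij}\|^2\big|\le6\rho^3.\tag{9}$$

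Put $u_i:=Q_ie_1$ and $v_i:=Q_i^Te_1$, so that $Q_jEQ_i=u_jv_i^T$. We claim that

$$e:=\max_i\|U_{ii}-Q_i\|+\max_{i<j}\|\varepsilon^{-1}U_{ji}+u_jv_i^T\|\ \le\ \varepsilon^{-5/2}q(U)+K\varepsilon^{1/2}.\tag{10}$$

The definition of $q=q(U)$ gives $q\ge\rho^2/K-K\varepsilon\rho$, hence $\rho^2\le K\max\{q,\varepsilon^2\}$. If $q\ge\varepsilon^2$, then

$$e\le K+\rho/\varepsilon\le Kq/\varepsilon^2\le\varepsilon^{-5/2}q.$$

If $q<\varepsilon^2$, then $\rho\le K\varepsilon$. By (8) and (9), the number $\tilde q:=\sum_{i<j}w_{ij}\|U_{ij}-\varepsilon E\|^2$ is then at most $q+K\varepsilon^3$, and

$$e\le K\varepsilon+K\varepsilon^{-1}\tilde q^{1/2}\le\varepsilon^{-5/2}\tilde q+K\varepsilon^{1/2}.$$

This proves (10).

The vectors $u_i$ and $v_i$ have the same first entry $c_i\in[-1,1]$. Put $y_a:=\frac12(1+c_a)$ and

$$\tau_0:=\sum_a(1-v_a^Tu_{a'})=\tfrac12\sum_a\|u_{a'}-v_a\|^2 .$$

Then $|\tau(U)-\tau_0|\le Ke$ and $|c_{b'}-c_b|\le\sqrt{2\tau_0}$. Also $\Lambda(U)_{ab}=\frac14(1+c_a+c_b+c_ac_{b'})+O(Ke)$. Using $K\sqrt{\tau_0}\le\tau_0/\eta+K^2\eta$, the smallness of $\eta$, and (10), we obtain

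$$\begin{aligned}\|\Lambda(U)-yy^T\|&\le Ke+K\sqrt{\tau_0}\\&\le\eta^{-1}\tau(U)+\eta^{-2}e+K\eta\\&\le\eta^{-1}\tau(U)+\eta^{-22}q(U)+K\eta.\end{aligned}\tag{11}$$

With the last constant $K$, define $\alpha_H$ by

$$\kappa h+\alpha_H=\langle H,\Lambda\rangle+\eta^{-1}\tau+\eta^{-22}q+K\eta.$$

This function is affine, with Lipschitz constant at most $K\eta^{-14}\le\kappa$. Part a) follows from (11).

For b), let $y\in[0,1]^N$. Choose rotations $Q_a$ with cosine $2y_a-1$, and put $Q_{a'}:=Q_a^T$, so that $u_{a'}=v_a$. Let $Z$ be skew-symmetric with $Z_{ii}=0$ and $Z_{ij}=Q_i^TE$ for $i<j$. Define

$$U(y):=\operatorname{diag}(Q_1,\dots,Q_{2N})\exp(\varepsilon Z).$$

Up to terms $O(K\varepsilon^2)$, its blocks are $U_{ii}=Q_i$, $U_{ij}=\varepsilon E$ and $U_{ji}=-\varepsilon u_jv_i^T$ for $i<j$. Hence $\Lambda=yy^T+O(K\varepsilon)$ and $\tau=O(K\varepsilon)$, while $q=O(K\varepsilon^3)=O(K\eta^{24})$ by (8). This gives b). □

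The next definition describes what it means to find $h$ inside a given set.

**Definition 3.2.** A set $\mathcal S\subset\mathcal E$ *simulates* $h$ if for every $\delta\in(0,1]$ there are affine maps $R:\mathcal E\to\mathbb R^{k\times k}$ and $\pi:\mathcal E\to\mathbb R$ such that

i) for every $x\in\mathcal S$ there is $U\in\mathbb O^k$ with $h(U)+\|R(x)-U\|\le\pi(x)$;

ii) for every $U\in\mathbb O^k$ there is $x\in\mathcal S$ with $\|R(x)-U\|\le\delta$ and $|\pi(x)-h(U)|\le\delta$.

A class of graphs $\mathcal G_p(A,B)$ simulates $h$ *efficiently* if, for $j_0=1$ and each $N$, one of its members simulates $h$, with $A,B,R,\pi$ rational and computable in time polynomial in $N$ and $1/\delta$ whenever $1/\delta\in\mathbb N$.

**Corollary 3.3.**

a) *If $\mathcal S$ simulates $h$ for $N=5$ and some $j_0$, then $\overline{\operatorname{conv}}\,\mathcal S$ is not representable.*

b) *If a class of graphs $\mathcal G_p(A,B)$ simulates $h$ efficiently, then on this class it is NP-hard to compute $\sigma_{\mathcal D_p(A,B)}(X,V)$ within absolute error $1$, given rational data for which the value is finite.*

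*Proof.* Take $\delta:=\eta^{23}$ and $\ell_H:=\kappa\pi+\alpha_H\circ R$. Let $x(y)$ be the point that ii) assigns to $U(y)$. Since $\alpha_H$ is $\kappa$-Lipschitz, Proposition 3.1 gives

$$\inf_{\mathcal S}\ell_H\ge\min_{y\in[0,1]^N}y^THy,\qquad\ell_H(x(y))=y^THy+O(K\eta).\tag{12}$$

a) For copositive $H$ the minimum is $0$, and the restriction $\|H\|\le1$ is removed by scaling. The map $x(\cdot)$ does not depend on $H$. Let $\eta\downarrow0$ and apply Lemma 2.1.

b) Given a graph on $N$ vertices, define $H$ by $y^THy=-N^{-2}\sum(y_a-y_b)^2$, the sum running over the edges. Then $\|H\|\le1$. This form is concave, so its minimum over the box is $-N^{-2}$ times the size $\mu$ of a maximum cut. Write

$$4N^2\ell_H(Y,W)=c-\langle X,Y\rangle+\tfrac12\langle V,W\rangle .$$

Choose $1/\eta$ to be a sufficiently large integer, polynomial in $N$. By (12), $c-\sigma_{\mathcal D_p(A,B)}(X,V)$ lies in $[-4\mu,-4\mu+\frac12]$. An approximation within error $1$ determines $\mu$, and computing $\mu$ is NP-hard [7]. □

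Most of our simulations go through the set $\mathcal P:=\{\Pi(U)\mid U\in\mathbb O^k\}$ of rank-$k$ projectors

$$\Pi(U):=\begin{pmatrix}C\\US\end{pmatrix}\begin{pmatrix}C\\US\end{pmatrix}^T=\begin{pmatrix}C^2&CSU^T\\USC&UDU^T\end{pmatrix}.$$

From here on, double subscripts refer to the partition of a matrix into four square blocks of equal size.

**Lemma 3.4.**

a) *Every projector $P\in\mathbb S^{2k}$ of rank $k$ satisfies $\operatorname{dist}(P,\mathcal P)\le K\|P_{11}-C^2\|^{1/2}$.*

b) *Let $\Psi:\mathcal E\to\mathbb S^{2k}$ and $\omega:\mathcal E\to\mathbb R$ be affine, with $\omega\ge0$ on $\mathcal S$. Suppose that every element of $\mathcal P$ equals $\Psi(x)$ for some $x\in\mathcal S$ with $\omega(x)=0$. Suppose also that for every $\varepsilon\in(0,1]$ there is $M_\varepsilon$ with*

$$\operatorname{dist}(\Psi(x),\mathcal P)\le\varepsilon+M_\varepsilon\,\omega(x)\qquad\forall x\in\mathcal S.\tag{13}$$

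*Then $\mathcal S$ simulates $h$.*

*Proof.* a) Write $P=GG^T$ with $G^TG=I_k$. After multiplying $G$ on the right by an orthogonal matrix, its upper block is $P_{11}^{1/2}$. Its lower block is then $U(I-P_{11})^{1/2}$ for some $U\in\mathbb O^k$. Now compare $P$ with $\Pi(U)$ using (5).

b) The affine maps

$$R_0(W):=W_{21}(SC)^{-1},\qquad h_0(W):=2\operatorname{tr}D^2-2\langle D,W_{22}\rangle$$

satisfy $R_0(\Pi(U))=U$ and $h_0(\Pi(U))=h(U)$. Let $K$ bound the sum of their Lipschitz constants. Put

$$\varepsilon:=\delta/K,\qquad R:=R_0\circ\Psi,\qquad\pi:=h_0\circ\Psi+K(\varepsilon+M_\varepsilon\omega).$$

Then i) holds with $\Pi(U)$ a point of $\mathcal P$ nearest to $\Psi(x)$. Condition ii) holds with the points at which $\omega$ vanishes. □

**Remark 3.5.** Suppose that

$$\operatorname{dist}(\Psi(x),\mathcal P)\le K\big(\omega(x)^{1/4}+\omega(x)\big)\qquad\forall x\in\mathcal S.\tag{14}$$

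Distinguishing whether or not $\omega\le(\varepsilon/K)^4$ shows that (13) holds with $M_\varepsilon=2K^4\varepsilon^{-3}$. For a class of graphs the simulation is then efficient, provided $A,B,\Psi,\omega$ are rational and computable in time polynomial in $N$.

## 4 The class of matrix support functionals $\sigma_{\mathcal D_f(A,B)}$

We begin with the functions (3) for which $a>0$.

**Proposition 4.1.** *Let $f(t)=t/(1+at)$ with $a>0$. Let the columns of $G\in\mathbb R^{(n+m)\times d}$ be an orthonormal basis of $\ker[A,\ -\sqrt aB]$, and let $G_1$ consist of the first $n$ rows of $G$. Then*

$$\Omega_f(A,B)=\left\{(Y,a^{-1}G_1ZG_1^T)\ \middle|\ AY=B,\ 0\preceq Z\preceq I_d,\ \operatorname{tr}Z=m\right\}.$$

*If $\mu_1\le\dots\le\mu_d$ are the eigenvalues of $G_1^TVG_1$, then*

$$\sigma_{\mathcal D_f(A,B)}(X,V)=\begin{cases}\langle X,A^\dagger B\rangle-\frac1{2a}(\mu_1+\dots+\mu_m)&\text{if }\operatorname{rge}X\subset\operatorname{rge}A^T,\\+\infty&\text{else.}\end{cases}$$

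*Proof.* The projector onto $\operatorname{rge}\binom{\sqrt aY}{I_m}$ has leading $n\times n$ block

$$aY(I+aY^TY)^{-1}Y^T=af(YY^T).$$

This subspace lies in $\operatorname{rge}G$ if and only if $AY=B$. In this way we obtain exactly those $m$-dimensional subspaces of $\operatorname{rge}G$ on which the projection to the last $m$ coordinates is injective. They are dense among all $m$-dimensional subspaces of $\operatorname{rge}G$, since the condition is the nonvanishing of a determinant that is not identically zero.

The convex hull of the rank-$m$ projectors in $\mathbb S^d$ is $\{Z\mid0\preceq Z\preceq I,\ \operatorname{tr}Z=m\}$, as one sees by diagonalizing $Z$. So the matrices $a^{-1}G_1ZG_1^T$ form the closed convex hull of $\{f(YY^T)\mid AY=B\}$.

It remains to decouple the two components. Let $AY=AY'=B$, and put $Y_\lambda:=Y'+(Y-Y')/\lambda$. Since $f$ is bounded,

$$(1-\lambda)\big(Y',f(Y'Y'^T)\big)+\lambda\big(Y_\lambda,f(Y_\lambda Y_\lambda^T)\big)\to\big(Y,f(Y'Y'^T)\big)\qquad(\lambda\downarrow0).$$

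This proves the formula for $\Omega_f(A,B)$. Optimizing separately over $Y$ and $Z$ gives the support functional. □

The functions (3) are those for which the plane curve $t\mapsto(f(t),f(t)/t)$ lies on a line. For every other admissible function, some tail of this curve has an exposed point other than its ends.

**Lemma 4.2.** *Let $f$ be admissible and not of the form (3). Then there are $0<t_1<t_0$ and $\alpha,\beta\in\mathbb R$, with $\alpha>0$ if $f$ is unbounded, such that*

$$\psi(t):=\alpha f(t)+\beta f(t)/t$$

*has $t_0$ as its only minimizer on $[t_1,\infty)$. Moreover, $f(t_0)>0$ and $\lim_{t\to\infty}\psi(t)>\psi(t_0)$.*

*Proof.* Put $\varphi(t):=f(t)/t$ and $L:=\lim_{t\to\infty}f(t)\in(0,\infty]$. If $L=\infty$ we consider only $\alpha>0$. In all cases $\psi$ then has the limit $\psi(\infty)=\alpha L$. For $t_1>0$, let $\mathcal O$ be the set of $(\alpha,\beta)$ such that

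$$\psi(t)<\min\{\psi(t_1),\psi(\infty)\}\quad\text{for some }t>t_1.$$

This set is open. We show that it is nonempty for a suitable $t_1$.

Let $L=\infty$. Since $f$ is not linear, $\varphi(t)\ne\varphi(t_1)$ for some $0<t_1<t$. Take $\beta=\pm1$ with $\beta\varphi(t)<\beta\varphi(t_1)$, and take $\alpha>0$ small.

Let $L<\infty$, and put

$$\Delta(s,t):=(L-f(s))\varphi(t)-(L-f(t))\varphi(s).$$

If $\Delta$ vanished identically, choosing $s$ with $f(s)=L/2$ would give $f(t)=Lt/(s+t)$, which is of the form (3). By antisymmetry, $\Delta(t_1,t)\ne0$ for some $0<t_1<t$. For $(\alpha,\beta)=\pm(\varphi(t_1),L-f(t_1))$ we have $\psi(t_1)=\psi(\infty)$ and $\psi(t)-\psi(t_1)=\pm\Delta(t_1,t)$. One of the two signs gives a point of $\mathcal O$.

For $(\alpha,\beta)\in\mathcal O$, the infimum of $\psi$ over $[t_1,\infty)$ is attained, and it is less than $\psi(t_1)$ and $\psi(\infty)$. As a function of $(\alpha,\beta)$ this infimum is concave, and it is finite on $\mathcal O$. So it is differentiable at some point of $\mathcal O$, which we fix. For every minimizer $t$, the vector $(f(t),\varphi(t))$ is a supergradient and hence equals the gradient. Also $f(t)>0$, since otherwise $f(t_1)=0$ and $\psi(t)=\psi(t_1)$. Thus the minimizer $t=f(t)/\varphi(t)$ is unique. □

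**Theorem 4.3 (Rigidity).** *For admissible $f$, the following are equivalent:*

i) *$\Omega_f(A,B)$ is representable for all $n,m$ and all $(A,B)$ with $\operatorname{rge}B\subset\operatorname{rge}A$.*

ii) *The same holds for $(n,m)=(40,20)$.*

iii) *$f(t)=ct/(1+at)$ for some $a,c\ge0$.*

*Proof.* The implication iii)⇒i) follows from (2) and Proposition 4.1 by scaling $W$, since $W\succeq YY^T$ is a linear matrix inequality by the Schur complement. The implication i)⇒ii) is trivial.

Suppose that iii) fails, and take $t_0,t_1,\alpha,\beta,\psi$ from Lemma 4.2. Let $N=5$, so that $k=20$, and choose $j_0$ with $t_0C^2\succeq t_1I$. Put

$$(n,m):=(2k,k),\qquad A:=[I_k,\ 0],\qquad B:=\sqrt{t_0}\,C.$$

Let $(Y,W)\in\mathcal G_f(A,B)$ and $T:=Y^TY\succeq B^2\succeq t_1I$. With $\varphi(t)=f(t)/t$ we have $W=Y\varphi(T)Y^T$, and therefore

$$\operatorname{tr}W=\operatorname{tr}f(T),\qquad W_{11}=B\varphi(T)B.$$

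Hence the affine function

$$\omega(Y,W):=\alpha\operatorname{tr}W+\beta\operatorname{tr}(B^{-2}W_{11})-k\psi(t_0)\tag{15}$$

equals $\operatorname{tr}\psi(T)-k\psi(t_0)\ge0$ on the graph.

We verify the hypotheses of Lemma 3.4 b) for $\Psi(Y,W):=W/f(t_0)$. The feasible $Y$ with $T=t_0I$ are exactly the matrices $\sqrt{t_0}\binom C{US}$ with $U\in\mathbb O^k$. For these, $\omega=0$ and $\Psi=\Pi(U)$.

If $\omega\to0$ along a sequence in the graph, then $T\to t_0I$ by Lemma 4.2. The sequence is thus bounded, and its cluster points are of the form just described. So $\operatorname{dist}(\Psi,\mathcal P)\to0$. For each $\varepsilon>0$ there is therefore $\omega_\varepsilon>0$ such that $\operatorname{dist}(\Psi,\mathcal P)\le\varepsilon$ whenever $\omega\le\omega_\varepsilon$.

Finally, $\|W\|\le\operatorname{tr}f(T)\le c'(1+\omega)$ for some constant $c'$. This is clear if $f$ is bounded. Otherwise it follows from $\psi(t)\ge\frac\alpha2f(t)$ for large $t$. So $\operatorname{dist}(\Psi,\mathcal P)$ is at most a constant multiple of $\omega$ when $\omega\ge\omega_\varepsilon$, and (13) holds.

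By Lemma 3.4 b) and Corollary 3.3 a), $\Omega_f(A,B)$ is not representable. Thus ii) fails. □

## 5 Applications to powers of the modulus

In this section $j_0=1$, and Classes I–III are those of the table in Section 1.

**Theorem 5.1.** *Fix a rational $p>0$ and one of the three classes. Call $p$* regular *if it lies in $\{2\}$ for Class I, in $(0,1]\cup\{2\}$ for Class II, and in $(0,1]\cup[2,\infty)$ for Class III.*

a) *If $p$ is regular, every set $\Omega_p(A,B)$ in the class has a semidefinite representation of size $O(n+m)$.*

b) *If $p$ is not regular, the class contains a set $\Omega_p(A,B)$ with $n\le80$ and $m\le40$ that is not representable. Moreover, with $n$ and $m$ part of the input, it is NP-hard on this class to compute $\sigma_{\mathcal D_p(A,B)}(X,V)$ within absolute error $1$, given rational data for which the value is finite.*

Since $p$ is rational, all of these sets are semialgebraic. The proof occupies the rest of the section.

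### 5.1 The representable cases

**Proposition 5.2.**

a) *If $0<p<1$, then $\Omega_p(0,0)=\mathbb R^{n\times m}\times\mathbb S^n_+$.*

b) *For $p=1$,*

$$\Omega_1(0,0)=\left\{(Y,W)\ \middle|\ \exists Z\in\mathbb S^m:\ \begin{pmatrix}W&Y\\Y^T&Z\end{pmatrix}\succeq0,\ \operatorname{tr}Z=\operatorname{tr}W\right\}.$$

c) *If $p\ge2$ and $m\ge n$, then $\Omega_p(0,0)=\{(Y,W)\mid W\succeq0,\ YY^T\preceq W^{2/p}\}$.*

*Proof.* In each case the right-hand side is closed and convex and contains the graph. For b) take $Z=(Y^TY)^{1/2}$, and for c) use operator concavity. We prove the reverse inclusions.

a) The graph contains the origin, and $\lambda(Y/\lambda,|Y/\lambda|^p)\to(Y,0)$ as $\lambda\downarrow0$. So the closed convex set $\Omega_p(0,0)$ contains the subspace $\mathbb R^{n\times m}\times\{0\}$ and is invariant under translation by it. Every $W\succeq0$ is a convex combination of matrices $uu^T$, and each of these has the form $|Y|^p$.

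b) We use the rank-one decomposition of Sturm and Zhang [16]. Write the block matrix as $\sum_iz_iz_i^T$ with $z_i=\binom{u_i}{v_i}$. The numbers $\|u_i\|^2-\|v_i\|^2$ sum to zero. If two of them have opposite signs, replace the corresponding pair by

$$z_i\cos\vartheta+z_j\sin\vartheta,\qquad -z_i\sin\vartheta+z_j\cos\vartheta,$$

with $\vartheta$ chosen so that the first number vanishes. This preserves the block matrix. After finitely many steps, $\|u_i\|=\|v_i\|$ for all $i$. Then $Y_i:=u_iv_i^T$ has $|Y_i|=u_iu_i^T$, so $(Y,W)=\sum_i(Y_i,|Y_i|)$. Since the graph is a cone, this point lies in its convex hull.

c) If $YY^T\preceq W^{2/p}$, then $Y=W^{1/p}Z$ with $\|Z\|_{\rm op}\le1$. As $m\ge n$, the singular value decomposition shows that $Z$ is a convex combination of matrices $Z_i$ with $Z_iZ_i^T=I_n$. Each $Y_i:=W^{1/p}Z_i$ satisfies $|Y_i|^p=W$. □

**Remark 5.3.** By the Schur complement, b) says that $(Y,W)\in\Omega_1(0,0)$ if and only if $\sigma_{\mathcal D_2(0,0)}(Y,W)\le\frac12\operatorname{tr}W$. The hull for $p=1$ is thus cut out by the generalized matrix-fractional function of [5]. Part b) can be viewed as a dual form of Petersen's lemma [12]. Its easy inclusion amounts to a Cauchy–Schwarz estimate used for matrix triangle inequalities, for instance in [13].

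### 5.2 Affine constraints

**Proposition 5.4.** *For rational $p>0$ with $p\ne2$, Class I simulates $h$ efficiently, with $(n,m)=(2k,k)$.*

*Proof.* Put $r:=p/2\neq 1$. In the construction of Theorem 4.3 take

$$t_0=1,\qquad B=C,\qquad\psi(t)=\frac{t^r}r-\frac{t^{r-1}}{r-1}.$$

Then $\Psi(Y,W)=W$, and the function $\omega$ in (15) is rational. Since $\psi'(t)=t^{r-2}(t-1)$, there is $c>0$ depending only on $p$ such that

$$\psi(t)-\psi(1)\ge c\min\{(t-1)^2,1\},\qquad ct^r\le1+\psi(t)-\psi(1)\qquad\forall t\ge\tfrac9{25}.$$

Hence $\|W\|\le K(1+\omega)$ on the graph, which gives (14) for $\omega\ge1/K$.

For $\omega\le1/K$ we have $\|T-I\|\le K\sqrt\omega$, where $T=Y^TY$. The rank-$k$ projector $P:=YT^{-1}Y^T$ then satisfies

$$\|W-P\|=\|T^r-I\|\le K\sqrt\omega,\qquad\|P_{11}-C^2\|=\|C(T^{-1}-I)C\|\le K\sqrt\omega.$$

Now (14) follows from Lemma 3.4 a), and Remark 3.5 applies. □

### 5.3 Square matrices and $1<p<2$

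In this range, the linear term in (1) can take over the role of the constraint.

**Proposition 5.5.** *For rational $p\in(1,2)$, the graphs $\mathcal G_p(0,0)$ with $n=m=2k$ simulate $h$ efficiently.*

*Proof.* Put $\theta:=2/p-1\in(0,1)$, $\Psi(Y,W):=W$ and

$$\omega(Y,W):=\operatorname{tr}(C^{-2}W_{11})-2\operatorname{tr}(C^{-1}Y_{11})+\theta\operatorname{tr}W+(1-\theta)k.$$

For $Y=\left(\begin{smallmatrix}C&0\\US&0\end{smallmatrix}\right)$ we have $|Y|^p=\Pi(U)$ and $\omega=0$.

Let $(Y,W)$ be any point of the graph, with singular value decomposition $Y=Q_1\Sigma Q_2^T$. Put

$$G_1:=Q_1\Sigma^{p/2},\qquad G_2:=Q_2\Sigma^{1-p/2},\qquad Z:=G_2G_2^T.$$

Then $Y=G_1G_2^T$ and $W=G_1G_1^T$. If $w_1\ge\dots\ge w_{2k}$ are the eigenvalues of $W$, those of $Z$ are the $w_i^\theta$. With $J:=[I_k,\ 0]$ and $\chi(w):=\theta w+1-\theta-w^\theta$, expanding the square gives

$$\omega=\|C^{-1}JG_1-JG_2\|^2+\Big(\sum_{i\le k}w_i^\theta-\operatorname{tr}Z_{11}\Big)+\sum_{i\le k}\chi(w_i)+\theta\sum_{i>k}w_i.\tag{16}$$

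The second term is nonnegative by Ky Fan's maximum principle. Since $0<\theta<1$, there is $c>0$ with

$$\chi(w)\ge c\min\{(w-1)^2,1\},\qquad cw\le1+\chi(w)\qquad\forall w\ge0.$$

So all four terms in (16) are nonnegative, and $\|W\|\le K(1+\omega)$. This gives (14) for $\omega\ge1/K$.

Let $\omega\le1/K$. The last two terms of (16) give $|w_i-1|\le K\sqrt\omega$ for $i\le k$ and $w_i\le K\omega$ for $i>k$. Hence $\|W-P\|\le K\sqrt\omega$ for a projector $P$ of rank $k$. The eigenvalues of $Z_{11}$ are at most $w_1^\theta\le1+K\sqrt\omega$. By the second term, their sum is at least $k-K\sqrt\omega$. Therefore $\|Z_{11}-I\|\le K\sqrt\omega$. The first term gives

$$\|C^{-1}W_{11}C^{-1}-Z_{11}\|\le K\sqrt\omega .$$

Together these bounds yield $\|P_{11}-C^2\|\le K\sqrt\omega$. Lemma 3.4 a) gives (14), and Remark 3.5 applies. □

### 5.4 Tall matrices and $p>2$

Here we use a different mechanism. When the two halves of $Y$ live on very different scales, a bound on the objective forces their row spaces to be almost orthogonal. The problem then becomes one of choosing a projector, and $h$ appears in a second-order expansion of its value.

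**Proposition 5.6.** *For rational $p>2$, the graphs $\mathcal G_p(0,0)$ with $(n,m)=(4k,2k)$ simulate $h$ efficiently.*

*Proof. Step 1: from orthogonal matrices to projectors.* For an integer $\mu\ge1$ put

$$M:=\operatorname{diag}(D+\mu I,\,-D-\mu I)\in\mathbb S^m.$$

For a projector $P\in\mathbb S^m$ of any rank, let $F:=2P-I$ and $\hat h(P):=\frac12\|MF+FM\|^2$. Computing the blocks gives

$$\hat h(P)\ge2\mu^2\|F_{11}\|^2+h(F_{12}).$$

Let $U\in\mathbb O^k$ be a polar factor of $F_{12}$. Since $F_{11}^2+F_{12}F_{12}^T=I$, (6) gives $\|F_{12}-U\|\le\|F_{11}\|^2$. The function $h$ is $K$-Lipschitz on contractions. So we can fix $\mu$, polynomial in $N$, such that

$$\hat h(P)\ge h(U)+\|F_{12}-U\|.\tag{17}$$

For $F=\left(\begin{smallmatrix}0&U\\U^T&0\end{smallmatrix}\right)$ we have $\hat h(P)=h(U)$.

*Step 2: a second-order expansion.* Let $0<\eta\le1/K$, $X_0:=I+\eta M$ and $s:=p'/2\in(\frac12,1)$. Define

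$$\Phi_P(Z):=\tfrac1p\|Z\|_p^p-\langle X_0P,Z\rangle,\qquad T:=PX_0^2P+P^\perp X_0^2P^\perp.$$

By Section 2.2, $\Phi_P$ and $\Phi_{P^\perp}$ are minimized at

$$Z_P:=X_0PT^{s-1}=P+O(K\eta),\qquad Z_{P^\perp}:=X_0P^\perp T^{s-1}=P^\perp+O(K\eta),$$

and the two minimum values sum to $-\operatorname{tr}(T^s)/p'$. We have $\operatorname{tr}T=\operatorname{tr}X_0^2$ and

$$T=\tfrac12(X_0^2+FX_0^2F)=I+\eta(M+FMF)+O(K\eta^2).$$

Since $F$ is orthogonal, $\|T-I\|^2=2\eta^2\hat h(P)+O(K\eta^3)$. Put

$$c_0:=\frac{m+s(\operatorname{tr}X_0^2-m)}{p'}\ge0,\qquad\zeta:=\frac{(1-s)\eta^2}2 .$$

Taylor's formula for $t^s$ at $t=1$ yields

$$\Phi_P(Z_P)+\Phi_{P^\perp}(Z_{P^\perp})+c_0=\zeta\big(\hat h(P)+O(K\eta)\big).\tag{18}$$

*Step 3: the affine maps.* Fix an integer $l$ with $lp\in\mathbb N$ and $l(1-2/p)\ge3$, and put $t:=\eta^l$. Write $Y=\binom{Y_1}{tY_2}$ with $Y_1,Y_2\in\mathbb R^{m\times m}$. Define affine functions of $(Y,W)$ by

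$$\begin{aligned}\Gamma&:=\operatorname{tr}W_{11}+t^{-p}\operatorname{tr}W_{22},&\xi&:=\Gamma/p-\langle X_0,Y_1+Y_2\rangle+c_0,\\ R&:=(Y_1-Y_2)_{12},&\pi&:=\xi/\zeta+\delta/2.\end{aligned}$$

To verify ii) of Definition 3.2, take $F=\left(\begin{smallmatrix}0&U\\U^T&0\end{smallmatrix}\right)$, $Y_1=Z_P$ and $Y_2=Z_{P^\perp}$. Since $T$ commutes with $P$, we have $Y_1=Y_1P$ and $Y_2=Y_2P^\perp$. So $YY^T$ is block diagonal, and $\xi$ equals the left-hand side of (18). Hence

$$\pi=h(U)+\delta/2+O(K\eta),\qquad R=U+O(K\eta),$$

which gives ii) once $K\eta\le\delta/2$.

*Step 4: verification of i).* Let $W=|Y|^p$. For unit vectors $z$, Jensen's inequality gives $z^TWz\ge(z^TYY^Tz)^{p/2}$. Applying this to eigenvectors of the two diagonal blocks of $YY^T$, padded with zeros, we find

$$\Gamma\ge\|Y_1\|_p^p+\|Y_2\|_p^p.\tag{19}$$

Thus $\xi\ge\Gamma/p-K\Gamma^{1/p}$, and so $\Gamma\le K\max\{\xi,1\}$. If $\xi\ge1$, then $h(I)+\|R-I\|\le K\xi\le\pi$, and i) holds with $U=I$.

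Let $\xi<1$, so that $\Gamma\le K$. Choose orthonormal eigenvectors $z_1,\dots,z_m$ of $Y^TY$, and put $a_j:=\|Y_1z_j\|$ and $b_j:=\|Y_2z_j\|$. Since

$$W=\sum_j\|Yz_j\|^{p-2}(Yz_j)(Yz_j)^T\quad\text{and}\quad\|Yz_j\|\ge a_j,$$

we have $\Gamma\ge t^{2-p}a_j^{p-2}b_j^2$ for every $j$. Hence $\min\{a_j,b_j\}\le Kt^{1-2/p}\le K\eta^3$. Let $P$ project onto the span of the $z_j$ with $a_j\ge b_j$. Then $\|Y_1P^\perp\|+\|Y_2P\|\le K\eta^3$, and (19) gives

$$\xi\ge\Phi_P(Y_1)+\Phi_{P^\perp}(Y_2)+c_0-K\eta^3.$$

Put $\nu:=\|Y_1-Z_P\|+\|Y_2-Z_{P^\perp}\|$. By (7) and (18),

$$\pi\ge\hat h(P)+\frac{\nu^p}{K\eta^2}-K\eta+\frac\delta2 .$$

Also $\|R-F_{12}\|\le\nu+K\eta$. With $U$ as in (17), it follows that

$$\pi\ge h(U)+\|R-U\|+\Big(\frac{\nu^p}{K\eta^2}-\nu+\frac\delta4\Big)+\Big(\frac\delta4-K\eta\Big).$$

Both brackets are nonnegative, for every $\nu\geq 0$, if $K\eta^2\le(\delta/4)^{p-1}$ and $K\eta\le\delta/4$. This proves i).

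All requirements are met with $1/\eta$ an integer of size polynomial in $N$ and $1/\delta$. Then $t$, $t^p$, $X_0$, $c_0$ and $\zeta$ are rational, and the simulation is efficient. □

*Proof of Theorem 5.1.* For rational $r\in[0,1]$, the set $\{(W,T)\mid W\succeq0,\ 0\preceq T\preceq W^r\}$ has a semidefinite representation of size $O(n)$ by [10, Th. 1.2]. Part a) therefore follows from (2), Proposition 5.2 and the Schur complement.

For b), Proposition 5.4 covers Class I. Proposition 5.5 covers $1<p<2$ in Classes II and III, and Proposition 5.6 covers $p>2$ in Class II. Now apply Corollary 3.3. For $N=5$ the three constructions have sizes $(40,20)$, $(40,40)$ and $(80,40)$. □

## 6 Final Remarks

The semidefinite description of the set behind the generalized matrix-fractional function is an isolated phenomenon. Among admissible functions, it persists for all sizes and constraints only along the family $ct/(1+at)$. The reason is visible in (15): a single constraint $AY=B$ can make both $\operatorname{tr}f(Y^TY)$ and $\operatorname{tr}\big(f(Y^TY)(Y^TY)^{-1}\big)$ linear functions on the graph. Unless $f(t)$ and $f(t)/t$ are affinely related, these two functions suffice to fix all singular values of $Y$, and a Procrustes problem remains.

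Two questions are left open. We have not tried to minimize the sizes at which representability fails, and we do not know the smallest ones. In the unconstrained case we have classified only the rational powers, so an analogue of Theorem 4.3 for general $f$ and $(A,B)=(0,0)$ remains to be found.

## References

[1] R. Bhatia: *Matrix Analysis.* Springer, New York, 1997.

[2] M. Bodirsky, M. Kummer and A. Thom: *Spectrahedral shadows and completely positive maps on real closed fields.* arXiv:2206.06312.

[3] J. Briët, D. Dadush and S. Pokutta: *On the existence of 0/1 polytopes with high semidefinite extension complexity.* Mathematical Programming 153, 2015, pp. 179–199.

[4] J.V. Burke, Y. Gao and T. Hoheisel: *Convex geometry of the generalized matrix-fractional function.* arXiv:1703.01363.

[5] J.V. Burke and T. Hoheisel: *On a new class of matrix support functionals with applications.* Preprint. See also *Matrix support functionals for inverse problems, regularization, and learning*, SIAM Journal on Optimization 25, 2015, pp. 1135–1159.

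[6] H. Fawzi, J. Gouveia, P.A. Parrilo, R.Z. Robinson and R.R. Thomas: *Positive semidefinite rank.* Mathematical Programming 153, 2015, pp. 133–177.

[7] M.R. Garey, D.S. Johnson and L. Stockmeyer: *Some simplified NP-complete graph problems.* Theoretical Computer Science 1, 1976, pp. 237–267.

[8] A. Gissler and T. Hoheisel: *A note on the K-epigraph.* arXiv:2107.00117.

[9] J. Gouveia, P.A. Parrilo and R.R. Thomas: *Lifts of convex sets and cone factorizations.* Mathematics of Operations Research 38, 2013, pp. 248–264.

[10] J.W. Helton, J. Nie and J.S. Semko: *Free semidefinite representation of matrix power functions.* arXiv:1305.4289.

[11] C.A. McCarthy: *$c_p$.* Israel Journal of Mathematics 5, 1967, pp. 249–271.

[12] I.R. Petersen: *A stabilization algorithm for a class of uncertain linear systems.* Systems & Control Letters 8, 1987, pp. 351–357.

[13] H. Qiu: *Sharp quasi-reverse Minkowski inequality for Schatten norms.* arXiv:2608.17565.

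[14] C. Scheiderer: *Spectrahedral shadows.* arXiv:1612.07048.

[15] K. Shu: *The unbalanced Procrustes problem is NP-hard.* arXiv:2612.01913.

[16] J.F. Sturm and S. Zhang: *On cones of nonnegative quadratic functions.* Mathematics of Operations Research 28, 2003, pp. 246–267.
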